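# Measuring the improperly efficient solutions of convex problems with infinitely many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper efficiency is meant to discard only anomalous efficient solutions. We ask how large the discarded set can be in Lebesgue measure, for the $\epsilon$-proper efficiency of Hoseinpoor and Ghaznavi. The feasible set is a compact convex subset of $\mathbb{R}^d$, and the countably many criteria are convex and pointwise bounded on $\mathbb{R}^d$. For $\epsilon=0$ and every $d\geqslant2$, we construct strongly convex polynomial criteria on the unit cube for which all feasible points, outside a set of arbitrarily small volume, are efficient but not properly efficient. These points minimize no nontrivial weighted sum and are not weakly efficient for any finite subfamily of criteria. In contrast, for $\epsilon\neq0$ almost every $\epsilon$-efficient solution is $\epsilon$-properly efficient, provided that the criteria are real analytic, or $d\leqslant3$, or $\liminf_i\epsilon_i>0$. For analytic criteria, and for all convex criteria when $d\leqslant3$, the discarded set can have positive measure exactly when there are infinitely many criteria, $d\geqslant2$ and $\epsilon=0$.

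**Keywords:** Multiobjective optimization, Approximate proper efficiency, Infinitely many criteria, Nikodym set.

**2010 Mathematics Subject Classification:** Primary 90C29; Secondary 90C25, 28A75.

## 1 Introduction

A multicriteria problem usually has many efficient solutions, and some of them admit a gain in one criterion at a negligible loss in all the others. Geoffrion [10] introduced proper efficiency to remove such solutions. Problems with infinitely many criteria arise, for instance, when each scenario of a stochastic program is treated as an objective. Winkler [19] carried Geoffrion's concept to an infinite dimensional setting, and Engau [6, 7] allowed the trade-off bound to depend on the criterion.

Numerical methods return approximate solutions, which led to $\epsilon$-efficiency [14] and $\epsilon$-proper efficiency [13]. Shukla et al. [18] showed that limits of approximate proper solutions may have unbounded trade-offs. Hoseinpoor and Ghaznavi [11] combined the two developments: each of countably many criteria has its own tolerance $\epsilon_i$ and its own bound $M_i$. They argue that a common bound may reject many harmless solutions. This raises the following question.

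*How many $\epsilon$-efficient solutions does their definition reject? For a convex problem, do the rejected solutions form a null set?*

The classical evidence that few solutions are lost is topological. It consists of the density theorem of Arrow, Barankin and Blackwell [2] and its versions for infinitely many criteria [15, 17], which give no information on volume. There are also results for almost every weight vector [12]. The examples in [6, 7, 11] show that the definitions or the scalarizations disagree at particular points. To our knowledge, the measure of the rejected set for infinitely many criteria has not been studied.

Our main result, Theorem 5.4, is that for $\epsilon=0$ the rejected set can fill nearly the whole feasible set. This happens already for two variables and strongly convex polynomial criteria. It cannot happen with finitely many criteria, with one variable, or with uniformly bounded condition numbers (Theorem 3.1). We then show that any nonzero tolerance, even in a single criterion, makes the rejected set null when the criteria are analytic or $d\leqslant3$ (Theorems 4.2 and 4.3). One nonanalytic case with $d\geqslant4$ remains open and is described in Section 6.

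The underlying geometry goes back to Nikodym [16], who found a planar set of positive measure each point of which lies on a line missing the rest of the set; see also [5]. Our construction uses a zigzag subdivision of the kind familiar from the Kakeya problem [3, 4]. What we need in addition is a consistent orientation of the lines, together with convex functions adapted to them. The use of countably Lipschitz direction fields to exclude such behaviour is known from optimal transport [1].

Section 2 contains the definitions and three lemmas. Sections 3 and 4 give sufficient conditions for the rejected set to be null, for zero and nonzero tolerance respectively. Section 5 presents the example, and Section 6 summarizes the results.

## 2 Definitions and technical tools

Let $I$ be a finite set or $I=\{1,2,\dots\}$. Throughout, we consider

$$\min_{x\in X}\ F(x)=(f_i(x))_{i\in I},\tag{2.1}$$

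where $X\subset\mathbb{R}^d$ is nonempty, compact and convex, each $f_i:\mathbb{R}^d\to\mathbb{R}$ is convex, and $\sup_i|f_i(x)|<\infty$ for each $x\in\mathbb{R}^d$. By convexity, the $f_i$ are uniformly bounded and equi-Lipschitz on bounded sets. A tolerance is a bounded family $\epsilon=(\epsilon_i)_{i\in I}$ of nonnegative numbers.

We write $\leqq$ for the componentwise order, and say that $y$ *dominates* $x$ if $F(y)\leqq F(x)$ and $F(y)\neq F(x)$.

**Definition 2.1.** [11] A point $x\in X$ is *$\epsilon$-efficient* if no $y\in X$ satisfies both $F(y)\leqq F(x)-\epsilon$ and $F(y)\neq F(x)-\epsilon$.

**Definition 2.2.** [11] An $\epsilon$-efficient point $x$ is *$\epsilon$-properly efficient* if there are numbers $M_i>0$ with the following property. Whenever $y\in X$ and $f_i(y)<f_i(x)-\epsilon_i$, some $j\in I$ satisfies

$$f_i(x)-f_i(y)-\epsilon_i\leqslant M_i\,\big(f_j(y)-f_j(x)+\epsilon_j\big).$$

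We call $x$ *uniformly* $\epsilon$-properly efficient if the $M_i$ can be taken equal, as in [13]. The prefix $\epsilon$ is dropped when $\epsilon=0$.

Let $N_\epsilon$ be the set of $\epsilon$-efficient points that are not uniformly $\epsilon$-properly efficient. Our positive results show that $N_\epsilon$ is null, while our example violates even the weaker, nonuniform condition. Every result therefore applies to both notions.

Let $\Delta$ be the set of points at which all $f_i$ are differentiable. Its complement is null. The gradient of a convex function has locally bounded variation, which gives the following fact [8, Sections 6.3 and 6.6].

**(L)** For any finitely many criteria, almost all of $\mathbb{R}^d$ is covered by countably many measurable sets on which their gradients are Lipschitz.

Call $v$ an *ascent direction* at $x$ if $x$ dominates $x+tv$ for all $t>0$. Convexity provides two sources of such directions.

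**(A)** If $x\in\Delta$ and $\nabla f_i(x)\cdot v\geqslant0$ for all $i$, with at least one strict inequality, then $v$ is an ascent direction at $x$.

**(B)** If $F(x)-F(x')=\epsilon\neq0$, then $x-x'$ is an ascent direction at $x$. If also $x\in\Delta$, then $\nabla f_i(x)\cdot(x-x')\geqslant\epsilon_i$ for all $i$.

Define
$$B_\epsilon=\{x\in X:\ F(x)=F(x')+\epsilon\ \text{ for some efficient }x'\in X\}.$$
We call such a point $x'$ a *partner* of $x$. Note that $B_0$ is the efficient set.

**Lemma 2.3.** *The set $B_\epsilon$ is Borel, none of its points dominates another, and $N_\epsilon\subset B_\epsilon$.*

*Proof.* If $x,x'\in X$ and $F(x')=F(x)-\epsilon$, then $x$ is $\epsilon$-efficient exactly when $x'$ is efficient. Thus $B_\epsilon$ consists of the $\epsilon$-efficient points in the compact set $\{x\in X:F(x)-\epsilon\in F(X)\}$. The points of $X$ that are not $\epsilon$-efficient form the projection of a $\sigma$-compact set, so $B_\epsilon$ is Borel. A domination between two points of $B_\epsilon$ would give one between their partners, which is impossible.

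Let $x\notin B_\epsilon$ be $\epsilon$-efficient. The continuous function $y\mapsto\sup_j(f_j(y)-f_j(x)+\epsilon_j)$ is positive on $X$, and hence exceeds some $c>0$. The gains $f_i(x)-f_i(y)-\epsilon_i$ have a common upper bound $C>0$. Definition 2.2 then holds with $M_i=C/c$. □

**Lemma 2.4.** *Let $A\subset B_\epsilon$, and let $v:A\to\mathbb{R}^d$ be Lipschitz, with $v(x)$ an ascent direction at $x$ for each $x\in A$. Then $A$ is null.*

*Proof.* Extend $v$ to a bounded Lipschitz map on $\mathbb{R}^d$, and put $\Phi_t(x)=x+tv(x)$. For small $t$, the map $\Phi_t$ is a homeomorphism with a $2$-Lipschitz inverse, so $\|\varphi\circ\Phi_t\|_1\leqslant2^d\|\varphi\|_1$ for $\varphi\in L^1$. As $t\to0$, we have $\varphi\circ\Phi_t\to\varphi$ in $L^1$ for continuous compactly supported $\varphi$, and therefore for all $\varphi\in L^1$.

Taking for $\varphi$ the indicator of $B_\epsilon$, we see that the measure of $\{x\in B_\epsilon:\Phi_t(x)\notin B_\epsilon\}$ tends to zero. By Lemma 2.3, this set contains $A$ for every $t>0$. □

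**Lemma 2.5.** *Let $A$ be the set of $x\in B_\epsilon\cap\Delta$ for which there are a vector $v_0$ and a finite set $J\subsetneq I$ such that*
$$\nabla f_i(x)\cdot v_0=0\quad(i\in J),\qquad \inf_{i\notin J}\nabla f_i(x)\cdot v_0>0.$$
*Then $A$ is null.*

*Proof.* Given $x\in A$, choose $K\subset J$ such that $(\nabla f_i(x))_{i\in K}$ is a basis of the span of the gradients indexed by $J$. Let $P_K(x)$ be the orthogonal projection onto the orthogonal complement of this span, so that $P_K(x)v_0=v_0$. The gradients at $x$ are bounded. By (A), $P_K(x)q$ is therefore an ascent direction for every rational vector $q$ close enough to $v_0$.

There are countably many pairs $(K,q)$. For each pair, $P_K(x)q$ is a smooth function of the linearly independent vectors $(\nabla f_i(x))_{i\in K}$. By (L), almost all of $A$ is covered by countably many sets to which Lemma 2.4 applies. □

## 3 Problem (2.1) with zero tolerance

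We first identify situations in which proper efficiency rejects only a null set. Section 5 shows that the conclusion fails without these hypotheses.

**Theorem 3.1.** *The set $N_0$ is null in each of the following cases:*

*(i) $I$ is finite;*

*(ii) $d=1$;*

*(iii) the criteria are $C^2$, and there are $\mu_i>0$ and $\kappa\geqslant1$ such that the eigenvalues of $\nabla^2f_i$ on $X$ lie in $[\mu_i,\kappa\mu_i]$ for every $i$.*

*Proof.* It suffices to consider points $x\in N_0\cap\Delta\cap\operatorname{int}X$.

(i) A minimizer of a weighted sum with positive weights is properly efficient [10]. Hence there are no $\gamma_i>0$ with $\sum_i\gamma_i\nabla f_i(x)=0$. By Stiemke's theorem of the alternative, some $v_0$ satisfies $\nabla f_i(x)\cdot v_0\geqslant0$ for all $i$, with at least one strict inequality. Lemma 2.5 applies.

For the other two cases, we claim that some unit vector $w$ satisfies
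$$\nabla f_j(x)\cdot w\geqslant0\quad\text{for all }j.\tag{3.1}$$
Otherwise, by compactness of the unit sphere, there is $c>0$ such that each $y\neq x$ has an index $j$ with $f_j(y)-f_j(x)\geqslant c\|y-x\|$. Since the criteria are equi-Lipschitz on $X$, the point $x$ would be uniformly properly efficient.

(ii) If all derivatives vanish at $x$, then $x$ minimizes every criterion, and so $x\notin N_0$. Thus one of the constant directions $\pm1$ is an ascent direction at $x$, and Lemma 2.4 applies.

(iii) Let $t>0$ be small. On the ball with centre $x+tw$ and radius $t/(2\kappa)$, relation (3.1) gives $\nabla f_j\cdot w\geqslant\mu_jt/2>0$ for all $j$. Every point $y$ of the concentric ball of radius $t/(4\kappa)$ is therefore dominated by the feasible point $y-\frac{t}{4\kappa}w$. Hence $x$ is not a density point of $B_0$, and Lebesgue's density theorem completes the proof. □

## 4 Problem (2.1) with nonzero tolerance

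In this section $\epsilon\neq0$. By Lemma 2.3, it is enough to show that $B_\epsilon$ is null.

**Theorem 4.1.** *Let $\epsilon\neq0$. If $I$ is finite or $\liminf_i\epsilon_i>0$, then $N_\epsilon$ is null.*

*Proof.* Let $x\in B_\epsilon\cap\Delta$ have partner $x'$. By (B), Lemma 2.5 applies with $v_0=x-x'$ and $J=\{i:\nabla f_i(x)\cdot v_0=0\}$. □

The next two results allow an arbitrary nonzero tolerance, such as $(\epsilon_1,0,0,\dots)$.

**Theorem 4.2.** *Let $\epsilon\neq0$. If all criteria are real analytic, then $N_\epsilon$ is null.*

*Proof.* We recall why the common zero set of any family of analytic functions on an analytic manifold is a countable union of submanifolds. Work in a connected chart. If all the functions vanish identically there, nothing is to be proved. Otherwise choose one of them, $h\not\equiv0$. Its zeros are covered by the countably many analytic hypersurfaces $\{\partial^\alpha h=0,\ \nabla\partial^\alpha h\neq0\}$. Restrict the family to each of these and use induction on the dimension.

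Apply this to
$$Z=\{(x,x')\in\mathbb{R}^{2d}:F(x)-F(x')=\epsilon\}.$$
Now apply Sard's theorem to the projection $(x,x')\mapsto x$ on each of the resulting submanifolds. It follows that almost every $x\in B_\epsilon$ lies in an open ball $U$ carrying a Lipschitz map $\sigma$ with $(y,\sigma(y))\in Z$ for all $y\in U$. Countably many such balls suffice. By (B), $y-\sigma(y)$ is an ascent direction at $y$, so Lemma 2.4 shows that $B_\epsilon\cap U$ is null. □

Without analyticity, we use the dimension $r(x)$ of the span of $\{\nabla f_i(x):i\in I\}$, defined for $x\in\Delta$.

**Theorem 4.3.** *Let $\epsilon\neq0$. Almost every $x\in B_\epsilon$ satisfies $3\leqslant r(x)\leqslant d-1$. In particular, $N_\epsilon$ is null if $d\leqslant3$.*

*Proof.* Fix $k$ with $\epsilon_k>0$. By (B), $\nabla f_k\neq0$ on $B_\epsilon\cap\Delta$, so $r\geqslant1$ there. We distinguish three cases.

*Case 1: $r(x)=1$.* By (B), every $\nabla f_i(x)$ is a nonnegative multiple of $\nabla f_k(x)$. One of the $2d$ signed coordinate vectors is therefore an ascent direction, and Lemma 2.4 applies.

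*Case 2: $r(x)=d$.* Fix $K\subset I$ with $d$ elements, and put $G=(f_i)_{i\in K}$ and $\epsilon_K=(\epsilon_i)_{i\in K}$. Let $R$ be the set where $G$ has an invertible derivative. Since $G$ is locally Lipschitz, $R$ is a countable union of Borel sets $R_n$ on which $G$ is bi-Lipschitz, and $G(\mathbb{R}^d\setminus R)$ is null [9, 3.2.2 and 3.2.3].

Consequently, almost every $x\in B_\epsilon\cap R$ satisfies $G(x)-\epsilon_K\notin G(\mathbb{R}^d\setminus R)$. A partner of such an $x$ lies in some $R_n$, and then
$$x'=(G|_{R_n})^{-1}(G(x)-\epsilon_K).$$
For fixed $n$ this is a Lipschitz function of $x$. By (B) and Lemma 2.4, $B_\epsilon\cap R$ is null. There are only countably many choices of $K$.

*Case 3: $r(x)=2$.* Suppose that these points of $B_\epsilon$ form a set of positive measure. We first reduce to a plane.

On a subset of positive measure, two fixed gradients have independent restrictions to a fixed coordinate plane $P$. Let $\pi_x$ be the projection onto $P$ along the common kernel of all the gradients at $x$. It depends smoothly on the two chosen gradients, and
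$$\nabla f_i(x)\cdot\pi_xz=\nabla f_i(x)\cdot z\qquad(i\in I,\ z\in\mathbb{R}^d).\tag{4.1}$$
Let $x'$ be the lexicographically least partner of $x$, which is a Borel function of $x$. By (L) and the theorems of Lusin and Fubini, there is a compact set $Y\subset B_\epsilon\cap\Delta$ of positive area in a translate of $P$, on which $\pi_x$ is Lipschitz and $x'$ is continuous.

The continuous field $u(x)=\pi_x(x-x')$ does not vanish, by (B) and (4.1). Choose affine coordinates in the plane of $Y$ such that the origin is a density point belonging to $Y$ and $u(0)=(0,1)$. For $q,\tilde q\in Y$ we have
$$\pi_q(q-\tilde q')=u(\tilde q)+O(\|q-\tilde q\|).$$
After $Y$ is restricted to a small closed neighbourhood of the origin, this vector is a positive multiple of a vector $(m(q,\tilde q),1)$. The function $m(q):=m(q,q)$ is continuous, and for some constant $C$,
$$|m(q)|\leqslant\tfrac1{100},\qquad |m(q,\tilde q)-m(\tilde q)|\leqslant C\|q-\tilde q\|.\tag{4.2}$$

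We claim that the following configuration is impossible.

$(\ast)$ The points $p,q_1,q_2$ lie in $Y$, with $q_1=q_2$ allowed. For each $q\in\{q_1,q_2\}$, the vector $p-q$ is a positive multiple of $(s,1)$ for some $s$ between $m(q,q_1)$ and $m(q,q_2)$.

Indeed, in this configuration $p-q=\sum_{n=1}^2\beta_n\pi_q(q-q_n')$, with coefficients $\beta_n\geqslant0$ that depend on $q$ and are not both zero. Convexity and (4.1) give
$$f_i(p)-f_i(q)\geqslant\sum_n\beta_n\nabla f_i(q)\cdot(q-q_n')\geqslant\sum_n\beta_n\big(f_i(q)-f_i(q_n)+\epsilon_i\big).$$
For each $i$, take for $q$ whichever of $q_1,q_2$ has the larger value of $f_i$. We obtain $f_i(p)\geqslant\max_nf_i(q_n)$, with strict inequality for $i=k$. Thus $q_1$ dominates $p$, contrary to Lemma 2.3.

Now choose $\delta>0$ such that $C\delta\leqslant1$ and $Y$ fills at least $99\%$ of $[0,\delta]^2$. This square has two horizontal slices of $Y$, each of length at least $0.9\delta$. Call the lower one $Y_0$ and the upper one $Y_1$, and let $h\in(0,\delta]$ be the distance between them. Identify their points with their abscissas, and put $\Phi(s)=s+hm(s)$ on $Y_0$.

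Take $p\in Y_1$ with $\Phi(\min Y_0)<p<\Phi(\max Y_0)$, and let
$$a=\max\{s\in Y_0:\Phi(s)\leqslant p\}.$$
The equality $\Phi(a)=p$ would give $(\ast)$ with $q_1=q_2=a$. Hence $\Phi(a)<p$. By continuity, $a$ is the left end of a gap $(a,b)$ of $Y_0$, and $\Phi(b)>p$. Suppose that
$$\Phi(a)+2(b-a)\leqslant p\leqslant\Phi(b)-2(b-a).$$
For $s\in\{a,b\}$, relation (4.2) and $Ch\leqslant1$ then yield
$$h\,m(s,a)\leqslant p-b\leqslant p-s\leqslant p-a\leqslant h\,m(s,b),$$
which is again $(\ast)$.

Each gap $(a,b)$ therefore accounts for a set of points $p$ of length at most $4(b-a)$. Together the gaps account for length at most $0.4\delta$. The part of $[0,\delta]$ outside $(\Phi(\min Y_0),\Phi(\max Y_0))$ has length at most $0.12\delta$. Thus $Y_1$ has length at most $0.52\delta$, a contradiction. □

**Remark 4.4.** For $\epsilon\neq0$, the sets $B_{t\epsilon}$ with $t>0$ are pairwise disjoint. Indeed, a common point of two of them would have two efficient partners, one dominating the other. For every problem (2.1), the set $N_{t\epsilon}$ is therefore null for all but countably many $t>0$. The theorems above exclude the exceptional values under their hypotheses.

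## 5 An example in which most solutions are improper

We begin with a Nikodym set whose lines are consistently oriented: if $q$ is to the right of the line through $p$, then $p$ is to the left of the line through $q$.

**Lemma 5.1.** *For each $\eta\in(0,1)$ there are a compact set $S\subset(0,1)^2$ of area greater than $1-\eta$ and a continuous function $m:S\to[-1,1]$ such that the affine functions $\ell_p(y)=y_1-p_1-m(p)(y_2-p_2)$ satisfy*
$$\ell_p(q)\,\ell_q(p)<0\qquad\text{for all distinct }p,q\in S.\tag{5.1}$$

*Proof.* A *cell* is a trapezoid
$$C=\{y:\ a\leqslant y_2\leqslant b,\ \alpha(y_2)\leqslant y_1\leqslant\beta(y_2)\},$$
where $a<b$, the functions $\alpha,\beta$ are affine, and $\alpha<\beta$ on $[a,b]$. Its height is $b-a$, and its width is $\max_{[a,b]}(\beta-\alpha)$. The *line* of $p\in C$ is the unique convex combination $\lambda_p$ of $\alpha$ and $\beta$ with $\lambda_p(p_2)=p_1$. We measure affine functions by their maximum norm on $[0,1]$.

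A finite family of disjoint cells is *separated* if
$$(q_1-\lambda_p(q_2))\,(p_1-\lambda_q(p_2))<0$$
whenever $p$ and $q$ belong to different cells.

*Splitting a cell.* Fix $s\in(0,1)$ and $n\geqslant2$. Put $\psi_{2k}=\alpha+\frac kn(\beta-\alpha)$ for $0\leqslant k\leqslant n$. For $1\leqslant k\leqslant n$, let $\psi_{2k-1}$ be the affine function that agrees with $\psi_{2k}$ at $a$ and with $\psi_{2k-2}$ at $b$. Then $\psi_0\leqslant\psi_1\leqslant\dots\leqslant\psi_{2n}$ on $[a,b]$, and these functions divide $C$ into $2n$ triangles.

From the triangle between $\psi_{r-1}$ and $\psi_r$, remove the tip of height $s(b-a)$. Then replace its two boundary functions by
$$\psi_{r-1}+\tfrac{s^2}2(\psi_r-\psi_{r-1})\qquad\text{and}\qquad\psi_r-\tfrac{s^2}2(\psi_r-\psi_{r-1}).$$
We obtain $2n$ cells whose total area is $(1-s^2)^2$ times that of $C$. Heights are multiplied by $1-s$, and widths by at most $1/n$.

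The points of the $r$th cell lie strictly between $\psi_{r-1}$ and $\psi_r$. Its lines lie between these two functions on all of $[a,b]$. Hence the new cells are separated.

The old and the new line of a retained point both lie between some $\psi_{2k-2}$ and $\psi_{2k}$ on $[a,b]$. Their difference therefore tends to zero in norm as $n\to\infty$, uniformly in the point.

*Iteration.* Start with a square $S_0\subset(0,1)^2$ of area greater than $1-\eta/2$, whose lines are vertical. Put $s_k=c/k$, with $c\in(0,1)$ so small that
$$\prod_k(1-s_k^2)^2>1-\eta/2.$$
Note that $\prod_k(1-s_k)=0$.

Suppose that stage $k$ is a separated family with union $S_k$ and lines $\lambda_p^k$. By compactness, there is $g_k\in(0,1]$ with $|q_1-\lambda^k_p(q_2)|\geqslant g_k$ for $p,q$ in different cells. We take $g_0=1$. Split every cell with $s=s_{k+1}$ and with $n$ so large that
$$\|\lambda_p^{k+1}-\lambda_p^k\|\leqslant2^{-k-2}\min(g_0,\dots,g_k)\qquad(p\in S_{k+1}).$$
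The resulting family is again separated.

The set $S=\bigcap_kS_k$ has area greater than $1-\eta$. On $S$, the lines converge uniformly to lines $\lambda_p$ with $\|\lambda_p-\lambda_p^k\|\leqslant g_k/2$. Every line in the construction is within $1/2$ of a constant function, so its slope lies in $[-1,1]$. Let $m(p)$ be the slope of $\lambda_p$, which is continuous in $p$.

Heights and widths tend to zero, and so do the diameters of the cells. Distinct points $p,q\in S$ therefore lie in different cells at some stage $k$. Passing from $\lambda^k$ to $\lambda$ preserves the signs in the separation condition, which proves (5.1). □

Put $w(q)=(m(q),1)$. Call a finite convex function $f$ *admissible* if
$$a\cdot w(q)>0\qquad\text{for all }q\in S\text{ and }a\in\partial f(q).$$
Every admissible function decreases initially in the direction $-w(q)$ at every point $q\in S$. The next lemma shows that, nevertheless, each move away from a point of $S$ increases some admissible function.

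**Lemma 5.2.** *For $p\in S$ and $y\in\mathbb{R}^2\setminus\{p\}$, there is an admissible function $f$ with $f(y)>f(p)$.*

*Proof.* Use the coordinates $u=\ell_p(z)$ and $t=z_2-p_2$. For $q\in S$ with coordinates $(u,t)$, put $\nu=m(q)-m(p)$. Then $|t|\leqslant1$, $|\nu|\leqslant2$, and $w(q)$ has coordinates $(\nu,1)$. Since $\ell_q(p)=\nu t-u$, relation (5.1) says that for $q\neq p$,
$$u\neq0\qquad\text{and}\qquad|u|-\sigma\nu t>0,\quad\text{where }\sigma=\operatorname{sign}u.\tag{5.2}$$

Choose $\rho>0$ such that $y$ lies outside the box $\{|u|\leqslant\rho,\ |t|\leqslant\rho\}$. By (5.2) and compactness, there is $\xi_0\in(0,1)$ with $|u|>2\xi_0$ on $S\cap\{t\leqslant-\rho/2\}$. For an integer $n\geqslant2$, put $\theta=n/(n+1)$ and
$$W=\max_{\xi_0\leqslant\xi\leqslant4}\xi^n\big(|u|+\theta\xi t\big),\qquad f=\max\{W,\ -\xi_0^{n+1}(t+\rho)\}.$$
The function $f$ is convex, and $f(p)=0$. The inequality $f\leqslant0$ forces $-\rho\leqslant t\leqslant0$ and $|u|\leqslant\rho$. Hence $f(y)>0$.

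On $S$ we have
$$W+\xi_0^{n+1}(t+\rho)\geqslant\xi_0^n\Big(|u|+\xi_0\big((1+\theta)t+\rho\big)\Big)>0.$$
For $t\geqslant-\rho/2$ the last inequality holds because $\theta<1$, and for $t\leqslant-\rho/2$ it holds by the choice of $\xi_0$. Thus $f=W$ near $S$.

The set $\partial W(q)$ is the convex hull of the gradients of those affine functions $\xi^n(\sigma u+\theta\xi t)$, with $\sigma=\pm1$, that attain the maximum at $q$. It remains to prove that every maximizing pair $(\sigma,\xi)$ satisfies
$$\sigma\nu+\theta\xi>0.\tag{5.3}$$

If $|\nu|<\xi_0/2$, this is clear, since $\theta\geqslant2/3$. The remaining points form the compact set $Q=\{q\in S:|\nu|\geqslant\xi_0/2\}$, which does not contain $p$. On $Q$, a maximizing $\sigma$ equals $\operatorname{sign}u$. By (5.2), there is $g>0$, independent of $n$, such that $|u|-\sigma\nu t\geqslant g$ on $Q$.

If $\xi=4$, then (5.3) follows from $|\nu|\leqslant2$. If $\xi<4$, then maximality gives
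$$0\geqslant\frac{\partial}{\partial\xi}\,\xi^n(|u|+\theta\xi t)=n\xi^{n-1}(|u|+\xi t).$$
Hence $t<0$ and $\xi|t|\geqslant|u|\geqslant g-\sigma\nu|t|$. As $|t|\leqslant1$, we obtain $\xi+\sigma\nu\geqslant g$, and therefore
$$\sigma\nu+\theta\xi\geqslant g-\frac4{n+1}.$$
This is positive when $n$ is large. □

Now let $d\geqslant2$ and $X=[0,1]^d$. Put $\Sigma=S\times[\delta,1-\delta]^{d-2}$, with $\delta>0$ so small that $\Sigma$ has volume greater than $1-\eta$. For $q\in\Sigma$, put $w(q)=(m(q_1,q_2),1,0,\dots,0)$, and define admissibility on $\mathbb{R}^d$ with $\Sigma$ in place of $S$.

**Lemma 5.3.** *There are admissible strongly convex polynomials $P_1,P_2,\dots$ such that, for all $p\in\Sigma$ and $y\in X\setminus\{p\}$, some $n$ satisfies $P_n(y)>P_n(p)$.*

*Proof.* Fix $p$ and $y$. There is an admissible $f$ with $f(y)>f(p)$. If the first two coordinates of $p$ and $y$ differ, it is given by Lemma 5.2. Otherwise take $f(z)=z_2\pm z_k$ for a suitable $k\geqslant3$.

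Every convex function sufficiently close to $f$ in the uniform norm on $[-1,2]^d$ is admissible. Indeed, otherwise there would be convex $g_n\to f$, points $q_n\in\Sigma$ and subgradients $a_n\in\partial g_n(q_n)$ with $a_n\cdot w(q_n)\leqslant0$. The $a_n$ are bounded, and a cluster point of $(q_n,a_n)$ would contradict the admissibility of $f$.

Approximate $f$ on $[-1,2]^d$ by a maximum of finitely many affine functions $h_r$. Choose $c$ such that all $c+h_r$ are positive there. The convex functions
$$\Big(\sum_r(c+h_r)^{2n}\Big)^{1/(2n)}-c$$
converge uniformly on this cube to $\max_rh_r$. We can therefore choose one that is admissible and larger at $y$ than at $p$. The convex polynomial $\sum_r(c+h_r)^{2n}$ has the same two properties, because it is an increasing transform of that function, with positive derivative. Adding a small positive multiple of $\|z\|^2$ preserves both properties and makes the polynomial strongly convex.

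Finally, $C(X)$ is separable. Let $(P_n)$ be a sequence that is dense, in the norm of $C(X)$, in the set of all admissible strongly convex polynomials. □

**Theorem 5.4.** *Let $d\geqslant2$, $X=[0,1]^d$ and $\eta\in(0,1)$. There are a problem (2.1) with strongly convex polynomial criteria $f_1,f_2,\dots$ and a compact set $\Sigma\subset\operatorname{int}X$ of volume greater than $1-\eta$ such that every $x\in\Sigma$ has the following properties.*

*(a) The point $x$ is efficient. In fact, no other $y\in X$ satisfies $F(y)\leqq F(x)$.*

*(b) The point $x$ is not properly efficient. No criterion $i$ admits a finite bound $M_i$ in Definition 2.2.*

*(c) The point $x$ does not minimize $\sum_i\gamma_if_i$ over $X$ for any nonzero summable sequence of nonnegative weights.*

*(d) For every finite $J\subset I$, some $y\in X$ satisfies $f_j(y)<f_j(x)$ for all $j\in J$.*

*Moreover, given any unbounded sequence $\kappa_i\geqslant1$, the criteria can be chosen so that the eigenvalues of $\nabla^2f_i$ on $X$ lie in an interval $[\mu_i,\kappa_i\mu_i]$ with $\mu_i>0$.*

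*Proof.* Let $f_i$ be a positive multiple of $P_i$, so small that
$$|f_i(z)|+\|\nabla f_i(z)\|\leqslant1/i\qquad\text{for }\|z\|\leqslant i+d.$$
The assumptions of (2.1) hold, and Lemma 5.3 gives (a).

Let $x\in\Sigma$ and $y_\tau=x-\tau w(x)$, which is feasible for small $\tau>0$. Admissibility gives $\nabla f_i(x)\cdot w(x)>0$ for every $i$, and (d) follows. A weighted sum as in (c) may be differentiated term by term. Its derivative in the direction $-w(x)$ is negative, which proves (c).

For (b), fix $i$. There is $c>0$ such that $f_i(x)-f_i(y_\tau)\geqslant c\tau$ for small $\tau$. Given $n$, for all sufficiently small $\tau$ we have
$$f_j(y_\tau)-f_j(x)<0\quad(j\leqslant n),\qquad f_j(y_\tau)-f_j(x)\leqslant2\tau/n\quad(j>n).$$
A bound $M_i$ would satisfy $c\leqslant2M_i/n$ for every $n$, which is impossible.

For the last assertion, let $e_2$ be the second coordinate vector. The polynomial $P_0(z)=\|z+2e_2\|^2$ is admissible and has condition number one. Choose $i_1<i_2<\cdots$ such that $\kappa_{i_n}$ is at least the ratio of the largest to the smallest eigenvalue of $\nabla^2P_n$ over $X$. Place $P_n$ at the index $i_n$, place $P_0$ at all remaining indices, and scale as before. The proofs of (a)–(d) are unchanged. □

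The last assertion shows that the uniform bound in Theorem 3.1(iii) cannot be replaced by any unbounded sequence. Properties (a), (c) and (d) are unaffected by rescaling the criteria, as long as they remain pointwise bounded. In particular, the weakly efficient sets of all finite subproblems together cover a volume less than $\eta$, although the efficient set has volume greater than $1-\eta$.

Combining Theorems 3.1, 4.2, 4.3 and 5.4, we obtain the following classification.

**Corollary 5.5.** *Fix $d$, $I$ and $\epsilon$. The following statements are equivalent.*

*(i) Some problem (2.1) with real analytic criteria has a set of positive measure of $\epsilon$-efficient solutions that are not $\epsilon$-properly efficient.*

*(ii) $I$ is infinite, $d\geqslant2$ and $\epsilon=0$.*

*If $d\leqslant3$, the equivalence also holds without the assumption of analyticity.*

## 6 Conclusions

We have studied the volume of the set of solutions rejected by $\epsilon$-proper efficiency in the convex problem (2.1). With infinitely many criteria and zero tolerance, criterion-dependent bounds do not confine the rejection to a small set, even for strongly convex polynomials in two variables. With analytic criteria, or with at most three variables, a positive tolerance in a single criterion makes the rejected set null. The results are collected in Tables 1 and 2.

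One case is not settled. For $\epsilon\neq0$, a rejected set of positive measure would require nonanalytic criteria, $d\geqslant4$, infinitely many criteria with $\liminf_i\epsilon_i=0$, and gradient rank between $3$ and $d-1$ almost everywhere on that set. We do not know whether such a problem exists.

**Table 1:** Problem (2.1) with $\epsilon=0$

| Conditions | Rejected set | Reference |
|---|---|---|
| $I$ finite, or $d=1$, or uniformly bounded condition numbers | null | Theorem 3.1 |
| $I$ infinite, $d\geqslant2$, strongly convex polynomials | can exceed $1-\eta$ in volume in the unit cube | Theorem 5.4 |

**Table 2:** Problem (2.1) with $\epsilon\neq0$

| Conditions | Rejected set | Reference |
|---|---|---|
| $I$ finite, or $\liminf_i\epsilon_i>0$ | null | Theorem 4.1 |
| real analytic criteria | null | Theorem 4.2 |
| $d\leqslant3$, or gradients spanning $\mathbb{R}^d$ almost everywhere | null | Theorem 4.3 |
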